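# A convex-hull proof that single-load truss design with material selection reduces to linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum-cost choice of areas and materials, from a finite list, for the bars of a stable truss ground structure under one load and stress constraints. Stolpe and Svanberg (2004) proved that every optimal basic solution of a certain linear program gives a globally optimal truss. They also proved that two materials suffice when the stress limits and the price per volume depend on the material alone. We derive both results from one short argument about a convex hull, without intermediate optimization problems or simplex multipliers.

**Key words** truss topology, material selection, linear programming, convex hull

## 1 Introduction

The lightest elastic truss that carries one load within given stress limits is the solution of a nonconvex problem. Nevertheless, some optimal truss is statically determinate (Sved 1954), and one can be found by linear programming (Dorn *et al.* 1964). Levy (1985) obtained determinacy from Lagrangian optimality criteria, and Achtziger (1996) treated bars that behave differently in tension and compression.

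Stolpe and Svanberg (2004) extended the linear programming result to the case where the material of each bar is also to be chosen. Theirs is the only proof of this extension known to us. It passes from the truss problem through three intermediate problems to a linear program in standard form, and then carries optimality back along the chain. The sufficiency of two materials takes a second argument, which compares two linear programs through their simplex multipliers and reduced costs.

Our aim is to replace both the chain and the second argument by one observation. Let $P$ be the convex hull of the loads carried by single fully stressed bars of unit cost. Then *the load carried by any admissible truss of unit cost lies in $P$*, because it is an average of points of $P$. This gives the lower bound on the cost at once. Since the bound depends on $P$ alone, it holds for the linear program built on any subset of the points that still generates $P$. The points belonging to one bar lie on a line, so only the two outermost are needed, and these give the two materials.

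The hull is a nonsymmetric version of the set introduced by Elfving (1952) for the design of experiments. For centrally symmetric polytopes, the connection with truss topology design appears in Richtárik (2009). We keep the way in which Stolpe and Svanberg compute displacements from a basis, and the rule for choosing the two materials is also theirs. What we contribute is the shorter proof.

Section 2 states the truss problem and Sect. 3 reduces it to a linear program. Sections 4 and 5 read off when two materials, or one, are enough. The only fact used from the theory of linear programming is the existence of an optimal basic solution, which is proved in the Appendix.

We write $aP=\{av : v\in P\}$. For a convex set $P$ and $a,b\ge 0$, we have $aP+bP=(a+b)P$.

## 2 Problem formulation

The ground structure has $n$ bars and $d$ degrees of freedom, and the load is $p\in\mathbb R^d$. Bar $j$ has length $l_j>0$, and its elongation under the displacement $u\in\mathbb R^d$ is $r_j^Tu$. The ground structure is assumed stable, meaning that $r_1,\dots,r_n$ span $\mathbb R^d$.

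There are $m$ materials. If bar $j$ is made of material $k$, it has Young's modulus $E_{jk}>0$, cost $c_{jk}>0$ per unit area, and stress limits $\sigma_{jk}^{\min}<0<\sigma_{jk}^{\max}$. With areas $x_{jk}$ and normal forces $f_{jk}$, the problem of Stolpe and Svanberg (2004) is

$$
\begin{aligned}
\underset{x,f,u}{\text{minimize}}\quad & \sum_{j,k}c_{jk}x_{jk}\\
\text{subject to}\quad & \sum_{j,k}f_{jk}r_j=p,\\
& f_{jk}=x_{jk}(E_{jk}/l_j)\,r_j^Tu && \forall\,(j,k),\\
& x_{jk}\sigma_{jk}^{\min}\le f_{jk}\le x_{jk}\sigma_{jk}^{\max} && \forall\,(j,k),\\
& x_{jk}>0\text{ for at most one }k && \forall\,j,\\
& x\ge 0.
\end{aligned}
\tag{1}
$$

The first three constraints are equilibrium, Hooke's law and the stress limits. Bar $j$ is *present* if some $x_{jk}$ is positive.

## 3 LP formulation on a convex hull

An *option* is a triple $i=(j,k,\sigma)$ consisting of a bar, a material and a limit stress $\sigma\in\{\sigma_{jk}^{\min},\sigma_{jk}^{\max}\}$. Let $I$ be the set of all $2nm$ options, and put

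$$
v_i=\frac{\sigma}{c_{jk}}\,r_j,\qquad P=\operatorname{conv}\{v_i : i\in I\}.
\tag{2}
$$

Thus $v_i$ is the load carried when one unit of cost is spent on option $i$. Call $J\subseteq I$ *complete* if $\operatorname{conv}\{v_i:i\in J\}=P$. For such a set, consider the linear program

$$
\underset{t}{\text{minimize}}\quad\sum_{i\in J}t_i
\qquad\text{subject to}\quad \sum_{i\in J}t_iv_i=p,\quad t\ge0.
\tag{3}
$$

By the definition of a convex hull, (3) has a feasible point of value $C\ge0$ exactly when $p\in CP$.

A set $B\subseteq J$ is a *basis* if the family $(v_i)_{i\in B}$ is a basis of $\mathbb R^d$. A feasible $t$ that vanishes outside $B$ is a *basic solution* with basis $B$. It may also have zero entries inside $B$.

**Lemma 1.** *If $J$ is complete, then* (3) *has an optimal basic solution.*

The Appendix gives the textbook argument for this lemma. We now turn such a solution into an optimal truss.

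**Proposition 1.** *Let $J$ be complete, and let $t$ be any optimal basic solution of* (3)*, with basis $B$. Impose*

$$
\hat x_{jk}=t_i/c_{jk},\qquad \hat f_{jk}=\sigma\hat x_{jk},\qquad r_j^T\hat u=\sigma l_j/E_{jk}
\qquad\text{for } i=(j,k,\sigma)\in B,
\tag{4}
$$

*and set $\hat x_{jk}=\hat f_{jk}=0$ for all other pairs $(j,k)$. These equations determine a unique $(\hat x,\hat f,\hat u)$, which is a global optimum of* (1)*. The optimal values of* (1) *and* (3) *are equal.*

*Proof.* Each $v_i$ is a multiple of the vector $r_j$ of its bar. Hence the options in $B$ belong to $d$ different bars, whose vectors $r_j$ form a basis of $\mathbb R^d$. So (4) has a unique solution, and no bar receives two materials. Hooke's law and the stress limits hold by (4) for the pairs $(j,k)$ that occur in $B$, and trivially for the others. Also $\hat x\ge0$ and $\sum\hat f_{jk}r_j=\sum t_iv_i=p$. Thus $(\hat x,\hat f,\hat u)$ is feasible in (1), and its cost is $\sum t_i$.

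Now let $(x,f,u)$ be any feasible point of (1), with cost $C$. The stress limits let us write $f_{jk}=s_{jk}x_{jk}$ with $s_{jk}\in[\sigma_{jk}^{\min},\sigma_{jk}^{\max}]$. The point $s_{jk}r_j/c_{jk}$ lies between the two points $v_i$ of the pair $(j,k)$, and hence in $P$. Therefore

$$
p=\sum_{j,k}c_{jk}x_{jk}\,\frac{s_{jk}r_j}{c_{jk}}\ \in\ \sum_{j,k}c_{jk}x_{jk}P=CP.
\tag{5}
$$

So (3) has a feasible point of value $C$, and $\sum t_i\le C$. ∎

The case $J=I$ is Proposition 1 of Stolpe and Svanberg (2004). Indeed, denote $|\sigma|t_i/c_{jk}$ by $g_{jk}$ if $\sigma>0$ and by $h_{jk}$ if $\sigma<0$. Then (3) becomes their linear program,

$$
\underset{g,h\ge0}{\text{minimize}}\quad\sum_{j,k}c_{jk}\left(\frac{g_{jk}}{\sigma_{jk}^{\max}}-\frac{h_{jk}}{\sigma_{jk}^{\min}}\right)
\qquad\text{subject to}\quad\sum_{j,k}(g_{jk}-h_{jk})\,r_j=p,
$$

and (4) becomes their formulas for the areas, forces and displacements. A positive scaling of the variables changes neither the bases nor optimality.

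## 4 On the reduction to two materials

For each bar $j$, choose any material $k_1(j)$ that minimizes $c_{jk}/\sigma_{jk}^{\max}$ and any material $k_2(j)$ that minimizes $c_{jk}/|\sigma_{jk}^{\min}|$. The second result of Stolpe and Svanberg follows by taking a smaller $J$ in Proposition 1.

**Proposition 2.** *Problem* (1) *has an optimal solution in which every present bar $j$ is either in tension and made of $k_1(j)$, or in compression and made of $k_2(j)$.*

*In particular, suppose that $c_{jk}=l_jq_k$, $\sigma_{jk}^{\max}=\sigma_k^{\max}$ and $\sigma_{jk}^{\min}=\sigma_k^{\min}$ for all $j$ and $k$. Then two materials suffice for the whole truss: any minimizer of $q_k/\sigma_k^{\max}$ for tension, and any minimizer of $q_k/|\sigma_k^{\min}|$ for compression.*

*Proof.* The points $v_i$ of bar $j$ are the multiples $(\sigma/c_{jk})r_j$ of one vector. The coefficient is largest for $k_1(j)$ in tension and smallest for $k_2(j)$ in compression, so all the points of the bar lie between these two. These $2n$ options therefore form a complete set $J$, and Lemma 1 and Proposition 1 give the required solution. Under the additional assumptions, the factor $l_j$ does not affect the minimizers, so the same $k_1$ and $k_2$ can be taken for every bar. ∎

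Up to ties, these materials are forced in *every* optimal solution. Suppose that an optimal truss of cost $C$ has $x_{jk}>0$, with $s_{jk}/c_{jk}$ strictly between the two extreme coefficients of bar $j$. Then $s_{jk}r_j/c_{jk}\in\lambda P$ for some $0<\lambda<1$, and the sum in (5) gives $p\in C'P$ with $C'=C-(1-\lambda)c_{jk}x_{jk}<C$. This is impossible, since $C$ is also the optimal value of (3). Hence each present bar is fully stressed, and its material minimizes the ratio that corresponds to the sign of its force.

## 5 On the reduction to one material

Assume the second part of Proposition 2 applies and that $\sigma_k^{\min}=-\sigma_k^{\max}$ for all $k$. The two ratios then coincide, so we may take $k_1=k_2$, and some optimal truss consists of one material. The restriction to one load matters here: Stolpe and Svanberg (2004, Sect. 5) give a three-bar example with two load conditions in which a mixture of two materials is strictly cheaper than either alone.

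## Appendix

*Proof of Lemma 1.* This is the usual reduction of the support; see, e.g., Luenberger (1989).

For small $\varepsilon>0$, the set $P$ contains all the points $\pm\varepsilon r_j$. Since the $r_j$ span $\mathbb R^d$, the origin is interior to $P$. Hence the $v_i$, $i\in J$, span $\mathbb R^d$. Moreover, $p\in CP$ for large $C$, so (3) is feasible.

Let $t$ be feasible, and suppose that the $v_i$ with $t_i>0$ are linearly dependent. Take $z\ne0$, vanishing wherever $t$ does, with $\sum z_iv_i=0$. Choose its sign so that $\sum z_i\ge0$; then some $z_i$ is positive. With $\theta=\min\{t_i/z_i : z_i>0\}$, the point $t-\theta z$ is feasible, has no larger value, and has fewer positive entries.

Repeat this step until the vectors in use are independent, and extend them to a basis within $J$. This shows that for every feasible point there is a basic solution of no larger value. Each basis determines at most one basic solution, so there are finitely many, and the best of them is optimal. ∎
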